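\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\begin{document}
\title{A Short Proof of Joint Topology and Injection Recovery in Distribution Grids with Missing Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deka, Chertkov and Backhaus gave a cubic-time algorithm that learns a radial distribution grid, and the injection covariances at its unobserved nodes, when those nodes are non-adjacent and have degree at least three. This paper gives a short, self-contained proof of that recovery result. Kirchhoff's law at an unobserved node yields one identity, which both locates the node and gives its injection covariances in closed form. A single pass over the observed nodes then recovers the grid. The original argument assumes that its equality tests never hold by accident, and a five-node example shows that no method can avoid such a proviso. We prove that our test is sound for arbitrary operational impedances and almost all lengths of the open lines.
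\end{abstract}

\section{Introduction}
A distribution grid is run as a tree, obtained by closing some lines of a larger network. An operator needs to know which lines are closed and how much the injections fluctuate, but often has meters at only some of the nodes. The other nodes are called missing.

The main result of Deka, Chertkov and Backhaus \cite{source}, realized by their Algorithm~3, solves both problems in $O(|\mathcal V|)^3$ operations for a grid with node set $\mathcal V$. It requires the missing nodes to be non-adjacent and of degree at least three. The inputs are the permissible lines with their impedances and, at the observed nodes only, voltage magnitudes, phases and injection covariances. We give a simpler proof of this result.

\subsection{Prior Work}
Voltage variance grows away from the substation, and \cite{tcns} uses this ordering to build the tree from its leaves. The variance of a voltage difference grows along paths, which leads to the spanning tree algorithm of \cite{ecc}. We reuse both ideas, together with the complex form of the linearized power flow found, for example, in \cite{multiphase}. The field is surveyed in \cite{tutorial}.

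The proof in \cite{source} builds a spanning tree on the observed nodes and then repairs it. It uses a case analysis of inverse Laplacian entries (Theorem~1 there), a classification of the false edges (Theorem~5), six moment formulas (Theorem~6), and three sign rules for clustering nodes (Theorem~7). A linear system is then solved at each missing node. Related equality tests are used in \cite{terminal,endusers} to learn the topology from leaf measurements. These tests presume that a false candidate does not satisfy the equality; in \cite{endusers} such cases are set aside as pathological.

A node with zero injection has a voltage equal to the admittance-weighted average of its neighbors' voltages. This classical fact underlies Kron reduction and is used for grid learning in \cite{inverse,underexcited}. We apply the same average at a node whose injection is random and unknown, and study the error that it makes.

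\subsection{Technical Contribution}
The error of the weighted average is uncorrelated with the flows to the children being averaged. This observation (Theorem~\ref{thm:average}) replaces the moment formulas and the linear systems of \cite{source}. It also gives a single test for a missing parent. Our algorithm never records a false edge, so the spanning tree, its repair and the clustering are not needed.

The result (Theorem~\ref{thm:main}) has the inputs, the placement of missing nodes, the outputs and the complexity of \cite{source}. It drops the assumption made there that active and reactive injections at a node are non-negatively correlated. As in \cite{source}, the guarantee with missing nodes is for exact second moments.

The statement in \cite{source} does not exclude coincidences among the parameters, and read literally it is false: two different trees can produce identical data (Theorem~\ref{thm:example}). We exclude only a null set of lengths of the \emph{open} lines. The operational impedances, the injection covariances and all resistance-to-reactance ratios need not be generic. In particular, uniform cables and symmetric feeders are covered.

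Section~\ref{sec:model} sets up the model, and Section~\ref{sec:moments} proves two properties of voltages. Section~\ref{sec:learning} gives the algorithm and completes the proof. Section~\ref{sec:example} presents the example, and Section~\ref{sec:conclusions} concludes.

\section{Distribution Grid: Structure and Power Flows}\label{sec:model}
\textbf{Structure:} The grid is a tree $\mathcal T=(\mathcal V,\mathcal E)$ rooted at the substation $0$. Its edges, called operational, belong to a known set $\mathcal E_{full}$ of permissible lines. The remaining permissible lines are open. The set $\mathcal D^a$ consists of node $a$ and its descendants.

A permissible line $(ab)$ has a known impedance $z_{ab}=r_{ab}+ix_{ab}$ with $r_{ab},x_{ab}>0$. Its admittance $y_{ab}=1/z_{ab}$ has positive real part, so a nonempty sum of admittances is never zero. We call $|z_{ab}|$ the \emph{length} of the line. Changing a length means multiplying $z_{ab}$ by a positive number.

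\textbf{Power Flow Model:} Let $v_a,\theta_a,p_a,q_a$ be the deviations from their means of the voltage magnitude, phase, active injection and reactive injection at $a$. Put
\[
u_a=v_a+i\theta_a,\qquad w_a=p_a-iq_a .
\]
The linear coupled power flow equations of \cite{source} are the real and imaginary parts of
\begin{equation}\label{eq:pf}
w_a=\sum_{b:(ab)\in\mathcal E}y_{ab}(u_a-u_b)\quad(a\ne0),
\end{equation}
with $u_0=0$. Let $b$ be the parent of $a$. When Eq.~\eqref{eq:pf} is summed over $\mathcal D^a$, every edge except $(ab)$ cancels, and so
\begin{equation}\label{eq:drop}
u_a-u_b=z_{ab}f_a,\qquad f_a:=\sum_{j\in\mathcal D^a}w_j .
\end{equation}

\textbf{Second Moments:} Write $\langle X,X'\rangle=\mathbb E[X\overline{X'}]$ and $\|X\|^2=\langle X,X\rangle$. Define
\begin{align*}
\psi_{ab}&=\|u_a-u_b\|^2, & \sigma_a&=\|w_a\|^2,\\
S_a&=\textstyle\sum_{j\in\mathcal D^a}\sigma_j, & \tau_a&=\mathbb E[w_a^2].
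\end{align*}
The pair $(\sigma_a,\tau_a)$ determines the injection covariances at $a$:
\begin{gather*}
\mathbb E[p_a^2]=\tfrac12(\sigma_a+\operatorname{Re}\tau_a),\quad
\mathbb E[q_a^2]=\tfrac12(\sigma_a-\operatorname{Re}\tau_a),\\
\mathbb E[p_aq_a]=-\tfrac12\operatorname{Im}\tau_a .
\end{gather*}

\section{Properties of Voltage Second Moments}\label{sec:moments}
\textbf{Assumption 1:} The vectors $(p_a,q_a)$ at distinct non-root nodes are uncorrelated, and $\sigma_a>0$ at every leaf.

The condition at the leaves gives $S_a>0$ for all $a\neq0$. It is implicit in the strict inequalities of \cite{source}, since a leaf with $\sigma_a=0$ has the same voltage fluctuations as its parent.

The first property is a complex version of the path monotonicity in \cite{ecc,source}.

\begin{theorem}\label{thm:path}
If $b\ne c$ lies on the path from $a$ to $c$, then
\[
\psi_{ac}>\psi_{ab},\qquad
\operatorname{Re}\langle u_a-u_c,\,u_a-u_b\rangle\ge\psi_{ab}.
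\]
\end{theorem}
\begin{proof}
The path first climbs toward the root and then descends; either part may be empty. By Eq.~\eqref{eq:drop}, an edge with impedance $z$ and lower end $j$ contributes to $u_a-u_c$ the term $zf_j$ in the first part and $-zf_j$ in the second.

Terms from different parts involve disjoint sets of injections, so they are orthogonal. Two terms from the same part, equal or not, have the same sign and nested descendant sets. Their inner product has real part $(rr'+xx')S_j>0$, where $r+ix$ and $r'+ix'$ are the two impedances and $\mathcal D^j$ is the smaller set.

Hence $\psi_{bc}>0$ and $\operatorname{Re}\langle u_a-u_b,u_b-u_c\rangle\ge0$. Both claims follow by expanding $u_a-u_c=(u_a-u_b)+(u_b-u_c)$.
\end{proof}

For a node $h$ and a set $N$ of nodes joined to it by permissible lines, define the total admittance and the average voltage
\begin{equation}\label{eq:mean}
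Y=\sum_{j\in N}y_{hj},\qquad m=\frac1Y\sum_{j\in N}y_{hj}u_j .
\end{equation}
Neither requires a measurement at $h$.

\begin{theorem}\label{thm:average}
Let $N$ be a set of neighbors of $h$ in $\mathcal T$ that contains its parent and two distinct children $c,d$. Then
\begin{equation}\label{eq:test}
\langle u_c-m,\,u_c-u_d\rangle=|z_{hc}|^2S_c .
\end{equation}
If $N$ contains all neighbors of $h$, then also
\begin{equation}\label{eq:stats}
\begin{aligned}
\sigma_h&=|Y|^2\,\langle u_c-m,\,u_d-m\rangle,\\
\tau_h&=Y^2\,\mathbb E[(u_c-m)(u_d-m)].
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Put $\xi=Y(u_h-m)=\sum_{j\in N}y_{hj}(u_h-u_j)$. By Eq.~\eqref{eq:drop}, $\xi$ equals $f_h$ minus the sum of $f_j$ over the children $j$ in $N$. Thus $\xi$, $f_c$ and $f_d$ are sums of injections over disjoint sets. Their mixed second moments vanish, with or without conjugation. Moreover,
\begin{align*}
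u_c-m&=z_{hc}f_c+\xi/Y,\\
u_d-m&=z_{hd}f_d+\xi/Y.
\end{align*}
Pairing the first line with the difference of the two lines gives Eq.~\eqref{eq:test}. If $N$ contains all neighbors, then $\xi=w_h$, and pairing the two lines with each other gives Eq.~\eqref{eq:stats}.
\end{proof}

\section{Learning with Missing Nodes}\label{sec:learning}
Split $\mathcal V$ into the observed nodes $\mathcal O$, which include the root, and the missing nodes $\mathcal M$. We are given the joint second moments of $(v,\theta)$ on $\mathcal O$ and the injection covariances on $\mathcal O\setminus\{0\}$. The following is Assumption~3 of \cite{source}.

\textbf{Assumption 2:} In $\mathcal T$, each missing node has at least three neighbors, all of them observed.

\subsection{Testing for a missing parent}
List the observed nodes by decreasing $\|u_a\|^2=\psi_{0a}$, breaking ties by node label. Write $a\prec b$ if $b$ is later than $a$. By Theorem~\ref{thm:path}, every observed proper ancestor of $a$ is later than $a$. In particular, the root is last.

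\begin{corollary}\label{cor:nearest}
Let $c\in\mathcal O\setminus\{0\}$, and let $b$ minimize $\psi_{cb}$ among the nodes later than $c$. If the parent of $c$ is observed, it is $b$. Otherwise $b$ is a neighbor of that parent.
\end{corollary}
\begin{proof}
Since $b\notin\mathcal D^c$, the path from $c$ to $b$ starts with the edge to the parent of $c$. An interior node of the path is a proper ancestor of $c$ or of $b$. If it were observed, it would be later than $c$, and Theorem~\ref{thm:path} would contradict the choice of $b$. So all interior nodes are missing, and by Assumption~2 there is at most one.
\end{proof}

A \emph{candidate} $(c,d,g;h)$ consists of observed nodes $c\prec d\prec g$ and a missing node $h$ joined to all three by permissible lines. It \emph{passes} if Eq.~\eqref{eq:test} holds with $N=\{c,d,g\}$. By Theorem~\ref{thm:average}, it passes whenever $h$ has children $c,d$ and parent $g$. The next result is the converse that we need.

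\begin{theorem}\label{thm:sound}
Fix all parameters except the lengths of the open lines. For Lebesgue-almost every choice of these lengths, the following holds. If a candidate $(c,d,g;h)$ passes and $h$ is not a child of $c$, then $h$ is the parent of both $c$ and $d$.
\end{theorem}
\begin{proof}
With $t_j=\langle u_c-u_j,u_c-u_d\rangle$, Eq.~\eqref{eq:test} reads
\begin{equation}\label{eq:ratio}
\frac{y_{hd}t_d+y_{hg}t_g}{y_{hc}+y_{hd}+y_{hg}}=|z_{hc}|^2S_c .
\end{equation}
The order $\prec$ and the numbers $t_d,t_g,S_c$ do not depend on the open lines. After denominators are cleared, Eq.~\eqref{eq:ratio} is a polynomial equation in the open lengths. It therefore holds either on a null set or for all positive lengths. There are finitely many candidates, so it suffices to treat one that passes for all lengths.

If $(hc)$ were open, letting its length tend to infinity would make the right side diverge while the left side converges. So $(hc)$ is operational. Hence $h$ is the parent of $c$, and the right side equals $\psi_{ch}$. As $d\notin\mathcal D^c$, the path from $c$ to $d$ contains $h$, and Theorem~\ref{thm:path} gives
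\[
t_d=\psi_{cd}>\psi_{ch}.
\]

If $(hd)$ were open, letting its length tend to zero would give $t_d=\psi_{ch}$. So $(hd)$ is operational too.

Finally, suppose that $d$ is the parent of $h$. As $g\notin\mathcal D^d$, the line $(hg)$ is open and $d$ lies on the path from $c$ to $g$. Letting the length of $(hg)$ tend to zero gives $t_g=\psi_{ch}$. But Theorem~\ref{thm:path} gives $\operatorname{Re}t_g\ge\psi_{cd}>\psi_{ch}$. Hence $d$ is a child of $h$.
\end{proof}

\subsection{Recovering the grid}
Algorithm~\ref{alg:main} visits each observed node once. The node is joined to a missing parent if a candidate passes. Otherwise the nearest later node supplies the next edge toward the root.

\begin{algorithm}[t]
\caption{Learning with non-adjacent missing nodes}\label{alg:main}
\textbf{Input:} Voltage and injection covariances at $\mathcal O$, the set $\mathcal M$, and $\mathcal E_{full}$ with impedances.\\
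\textbf{Output:} The parent of every non-root node, and $(\sigma_h,\tau_h)$ for every $h\in\mathcal M$.
\begin{algorithmic}[1]
\For{$c\in\mathcal O\setminus\{0\}$ in the order $\prec$}
\State $S_c\gets$ sum of $\sigma$ over $c$ and its recorded descendants.
\State $b\gets$ a node later than $c$ with least $\psi_{cb}$.
\State Test all candidates $(c,d,g;h)$ such that $b\in\{d,g\}$ and $h$ has no recorded parent.
\If{some candidates pass}
\State For each, record $h$ as the parent of $c$ and $d$.
\ElsIf{$c$ has no recorded parent}
\State Record $b$ as the parent of $c$.
\Else
\State $h\gets$ the recorded parent of $c$.
\State Record $b$ as the parent of $h$.
\State Record $(\sigma_h,\tau_h)$ from Eq.~\eqref{eq:stats}, with $N$ the set of recorded neighbors of $h$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider any grid that satisfies Assumptions~1 and~2. For almost all lengths of its open lines, Algorithm~\ref{alg:main} recovers $\mathcal E$ and the injection covariances at every missing node. It uses $O(|\mathcal V|^3)$ arithmetic operations and comparisons.
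\end{theorem}
\begin{proof}
Take lengths for which Theorem~\ref{thm:sound} holds. We show by induction along $\prec$ that the step at $c$ records the following, and nothing else.
\begin{enumerate}
\item[(a)] If $c$ has an observed parent, it records that parent.
\item[(b)] If $c$ is a child of a missing node $h$, but not the last one, it records $h$ as the parent of $c$ and of one or more later children of $h$.
\item[(c)] If $c$ is the last child of a missing node $h$, it records the true parent and the true statistics of $h$.
\end{enumerate}
A missing node has at least two children. So (b), applied to the next-to-last child, records the parent of the last child before that child is visited.

Assume the claim for all earlier steps. Every observed proper descendant of $c$ has been visited. All edges within $\mathcal D^c$, and the statistics of all missing nodes in $\mathcal D^c$, are therefore recorded. Thus $S_c$ is computed correctly, and no child of $c$ is tested in the role of $h$. By Theorem~\ref{thm:sound}, a tested candidate can pass only in case (b), and it then records only what (b) allows.

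In case (a), $c$ has no recorded parent yet, and $b$ is its parent by Corollary~\ref{cor:nearest}.

In case (b), $h$ has no recorded parent yet, because its last child has not been visited. Let $g$ be its true parent. By Corollary~\ref{cor:nearest}, $b$ is either $g$ or a later child of $h$. So there is a later child $d$ with $b\in\{d,g\}$. The candidate $(c,d,g;h)$ is tested, and it passes by Theorem~\ref{thm:average}.

In case (c), $h$ is already recorded as the parent of $c$. The only neighbor of $h$ later than $c$ is its parent, which is therefore $b$ by Corollary~\ref{cor:nearest}. All neighbors of $h$ are now recorded, and Eq.~\eqref{eq:stats} gives its statistics.

This completes the induction, and (a)--(c) account for every edge and every missing node.

Each step tests $O(|\mathcal O||\mathcal M|)$ candidates, each in constant time. Its remaining work, including Eq.~\eqref{eq:stats}, takes $O(|\mathcal V|^2)$ operations. There are fewer than $|\mathcal V|$ steps.
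\end{proof}

\textbf{The exceptional set:} Only open lines between a missing node and an observed node enter Eq.~\eqref{eq:ratio}. No condition is placed on any other line. If there are no such open lines, Theorem~\ref{thm:main} holds without exception.

\section{A Test Case with Two Solutions}\label{sec:example}
The following example is not needed for Theorem~\ref{thm:main}. It shows that ``almost all'' cannot be replaced by ``all'' for any algorithm, including that of \cite{source}.

\begin{theorem}\label{thm:example}
There are two non-isomorphic grids that satisfy Assumptions~1 and~3 of \cite{source} and have the same permissible lines and impedances, the same observed injection covariances, and the same distribution of observed voltages.
\end{theorem}
\begin{proof}
Take $\mathcal O=\{0,a,c,d\}$, $\mathcal M=\{h\}$ and five permissible lines, with impedances in arbitrary units
\begin{gather*}
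\alpha=z_{0a}=80+51i,\qquad \beta=z_{0h}=3+100i,\\
\gamma=z_{ah}=10+2i,\qquad z=z_{hc}=z_{hd}=20+420i.
\end{gather*}
In $\mathcal T_1$ the line $(0a)$ is open and $h$ has degree four. In $\mathcal T_2$ the line $(0h)$ is open and $h$ has degree three.

Let all $p_j,q_j$ be independent centered Gaussians, each of variance $\sigma_j/2$, with zero mean injections. Set $\sigma_c=\sigma_d=1$ and $\sigma_a=30$ in both grids. Set $\sigma_h=22832/10009$ in $\mathcal T_1$ and $\sigma_h=8$ in $\mathcal T_2$.

Put $W=w_c+w_d$ and $X=\frac12(u_c+u_d)-u_a$. By Eq.~\eqref{eq:drop},
\begin{align*}
\mathcal T_1:\quad u_a&=(\beta+\gamma)w_a+\beta(w_h+W),\\
X&=\tfrac z2W-\gamma w_a;\\
\mathcal T_2:\quad u_a&=\alpha(w_a+w_h+W),\\
X&=\tfrac z2W+\gamma(w_h+W).
\end{align*}
In each line below, the first expression is for $\mathcal T_1$ and the second for $\mathcal T_2$:
\begin{align*}
\|u_a\|^2&=30\cdot10573+42850=40\cdot9001,\\
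\|X\|^2&=88400+30\cdot104=90688+8\cdot104,\\
\langle u_a,X\rangle&=\beta\bar z-30(\beta+\gamma)\bar\gamma=\alpha(\bar z+10\bar\gamma).
\end{align*}
The common values are $360040$, $91520$ and $32040-29080i$.

In both grids, $u_c-u_d=z(w_c-w_d)$ has variance $2|z|^2$ and is independent of $(u_a,X)$. All second moments without conjugation vanish. The Gaussian vector $(u_a,X,u_c-u_d)$ thus has the same distribution in both grids, and it determines $(u_a,u_c,u_d)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
Recovery with non-adjacent missing nodes follows from path monotonicity and one application of Kirchhoff's law. The proof also shows what each structural hypothesis does. Non-adjacency makes the average voltage around a missing node observable. Degree at least three provides two children, whose deviations from that average have only the missing injection in common. Finite-sample bounds and the choice of a tolerance in Eq.~\eqref{eq:test} are not treated here.

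\begin{thebibliography}{9}
\bibitem{source} D.~Deka, M.~Chertkov, and S.~Backhaus, ``Joint estimation of topology and injection statistics in distribution grids with missing nodes,'' \emph{IEEE Trans. Control Netw. Syst.}, 2020; arXiv:1804.04742.
\bibitem{tcns} D.~Deka, S.~Backhaus, and M.~Chertkov, ``Structure learning in power distribution networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, pp.~1061--1074, 2018.
\bibitem{ecc} D.~Deka, S.~Backhaus, and M.~Chertkov, ``Learning topology of the power distribution grid with and without missing data,'' arXiv:1603.01650, 2016.
\bibitem{multiphase} D.~Deka, M.~Chertkov, and S.~Backhaus, ``Topology estimation using graphical models in multi-phase power distribution grids,'' arXiv:1803.06531, 2018.
\bibitem{tutorial} D.~Deka, V.~Kekatos, and G.~Cavraro, ``Learning distribution grid topologies: A tutorial,'' arXiv:2206.10837, 2022.
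\bibitem{terminal} D.~Deka, S.~Backhaus, and M.~Chertkov, ``Learning topology of distribution grids using only terminal node measurements,'' arXiv:1608.05031, 2016.
\bibitem{endusers} S.~Park, D.~Deka, S.~Backhaus, and M.~Chertkov, ``Learning with end-users in distribution grids: Topology and parameter estimation,'' arXiv:1803.04812, 2018.
\bibitem{inverse} Y.~Yuan, S.~Low, O.~Ardakanian, and C.~Tomlin, ``Inverse power flow problem,'' arXiv:1610.06631, 2016.
\bibitem{underexcited} D.~Deka, H.~Doddi, S.~Misra, and M.~Salapaka, ``Tractable learning in under-excited power grids,'' arXiv:2005.01818, 2020.
\end{thebibliography}

\appendix[Voltage Magnitudes without Missing Nodes]
The proof of Theorem~\ref{thm:path} also gives Theorems~1 and~2 of \cite{source}, which originate in \cite{ecc} and use magnitudes alone. They are not used above.

Assume in addition that $\mathbb E[p_jq_j]\ge0$ at every non-root node, and put $\phi_{ab}=\mathbb E[(v_a-v_b)^2]$. By Eq.~\eqref{eq:drop}, the drop in $v$ across an edge with impedance $r+ix$ and lower end $a$ is $\sum_{j\in\mathcal D^a}(rp_j+xq_j)$. The covariance of two such drops is the sum, over their common descendants $j$, of
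\[
rr'\,\mathbb E[p_j^2]+xx'\,\mathbb E[q_j^2]+(rx'+xr')\,\mathbb E[p_jq_j].
\]
This sum is zero for disjoint descendant sets and positive for nested ones.

Hence $\phi_{ac}\ge\phi_{ab}+\phi_{bc}$ for each interior node $b$ of the path from $a$ to $c$, with equality exactly when $b$ is the node of that path nearest the root. Since $\phi$ is positive on distinct nodes, each open line has strictly larger weight $\phi$ than every operational edge of the cycle it closes. So $\mathcal T$ is the unique minimum weight spanning tree in $\mathcal E_{full}$.
\end{document}
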